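# The Cost of Removing the Go-Between from Generalization Bounds for Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murphy (2005) compared batch Q-learning with a reference policy by way of a "go-between," a function for which the reference policy is greedy, and left open whether this device is needed. We study what it costs to compete with a policy of which only the Q-functions are assumed to be linear. There are $K\ge2$ decisions, $p$ bounded features with bounded coefficients, and exploration probabilities of at least $1/L$. When these probabilities are known, the cost is computational. For statistical query learners and large $p$, accuracy $\varepsilon$ costs a power of $p$ whose exponent is $K^{3/2}\varepsilon^{-1/2}\log L$, up to a factor of order $\log(K/\varepsilon)$, provided $17\le\sqrt{K/\varepsilon}<17L$. The lower bound holds even if the reference policy is optimal from every initial observation, exploration is uniform and the features are well conditioned. When the exploration probabilities are unknown and $L>2$, no amount of data suffices, already with three decisions.

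**Keywords:** multistage decisions; batch data; misspecification; statistical queries; lower bounds

## 1. Introduction

A sequentially randomized trial follows each patient through a few treatment decisions and records many covariates along the way. A standard way to turn the resulting trajectories into a treatment policy is batch Q-learning, which fits one regression per decision, working backwards in time. Murphy (2005) showed that this works when the regression models contain the optimal Q-functions. For a fixed horizon and linear models, both the sample size and the computation are then polynomial.

This assumption asks the model to describe optimal care after every history, including histories that a good policy never produces. One would like to assume only that the model describes the Q-functions of some good policy $\tilde\pi$, and to conclude that the learned policy is about as good as $\tilde\pi$. Murphy's bounds come close. They allow a general reference policy, but their approximation term involves an auxiliary function $\tilde Q$ for which $\tilde\pi$ must be greedy. In the second remark after her Theorem 2 she calls $\tilde Q$ a go-between and leaves its necessity open.

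We give four results on this question.

First, with known exploration probabilities, a policy search attains a bound with no go-between, and for a fixed horizon its sample size is polynomial (Lemma 2). This part is elementary.

Second, the computation cannot be made polynomial. Let $K$ be the number of decisions and $\rho=\sqrt{K/\varepsilon}$. If $K\ge2$, $17\le\rho<17L$ and $p$ is large, every statistical query learner has cost
$$p^{\,\Omega(K\rho\log L/\log\rho)}$$
(Theorem 1). In the hard problems $\tilde\pi$ has linear Q-functions, belongs to the class of linear policies, and is optimal from every initial observation. It departs from dynamic programming only on histories that it never reaches. With two decisions and two actions the cost is still $p^{\Omega(\varepsilon^{-2/5})}$ (Theorem 2). A polynomial time algorithm of any kind would learn parities with noise (Corollary 1).

Third, an algorithm that is not told the exploration probabilities cannot do without the go-between at any sample size, for three decisions and any $L>2$ (Theorem 3). Q-learning is such an algorithm.

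Fourth, a modification of Q-learning that uses the exploration probabilities competes with every policy whose Q-functions are linear, at cost $p^{O(K\rho\log L)}$ (Theorem 4). Thus the exponent in Theorem 1 has the right dependence on the horizon, the exploration probabilities and the accuracy simultaneously, up to the factor $\log\rho$.

The closest hardness results in reinforcement learning are those of Kane et al. (2022, 2023) for linear optimal value functions and of Karimi and Tan (2025) for a class of policies with linear Q-functions. Their horizons grow with the number of features. Ours can be two decisions, in which case linear optimal Q-functions would make the problem easy. Qian and Murphy (2011) showed that least squares can miss an optimal rule lying in its own policy class. Lower bounds for halfspaces with Massart noise (Chen et al., 2020) show that such a rule can be hard to find at all. Both concern a single decision, where all policies share one Q-function and our question does not arise.

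Several of our tools are borrowed. Expressing a parity through quadratic threshold functions follows Klivans and Sherstov (2007). The square root in Theorem 4 comes from one-sided Chebyshev approximation, as in the reliable learning algorithms of Kanade and Thaler (2014). Our corrections are those of multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022), and pairing optimism with a Bellman test along the greedy policy follows Jiang et al. (2017). We add a construction that makes a linear lower bound on the optimal Q-function the exact Q-function of an optimal policy, a coding argument that makes the exponents add across decisions, and a convex potential that carries a one-sided approximation through all the decisions without raising its degree.

Sections 2 and 3 set out the problem, and Section 4 gives the statistical result. The lower bounds are in Section 5 and the upper bound is in Section 6.

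## 2. Preliminaries

A trajectory is $(O_0,A_0,\dots,O_T,A_T,O_{T+1})$, and $K=T+1$. Actions lie in a finite set $\mathcal A$. The history before action $A_t$ is $H_t=(O_0,A_0,\dots,O_t)$, and the reward $R_t\in[0,1]$ is a known function of $H_{t+1}$. No Markov property is assumed. Training trajectories are independent and follow an exploration policy with $p_t(a\mid h_t)\ge1/L$ for all $a$ and $h_t$, where $L\ge2$. We write $E$ for expectation under exploration and $E_\pi$ for expectation under a policy $\pi$.

The Q-function $Q_{\pi,t}(h_t,a)$ is the expected sum of the rewards from time $t$ on, when $a$ is taken at $h_t$ and $\pi$ is followed afterwards. Its maximum over policies is $Q^*_t$. The corresponding values of an initial observation are $V_\pi(o)$ and $V^*(o)$. Put $V(\pi)=EV_\pi(O_0)$. The *average generalization error* of $\pi$ is $EV^*(O_0)-V(\pi)$.

The approximation spaces are
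$$\mathcal Q_t=\{\theta^\top q_t(h_t,a_t):\|\theta\|_1\le B\},$$
where $B\ge1$ and the known feature vector $q_t$ has at most $p$ components, each in $[-1,1]$. Let $\mathcal Q=\mathcal Q_0\times\dots\times\mathcal Q_T$. A policy is *greedy* for $Q=(Q_0,\dots,Q_T)$ if $\pi_t(h_t)\in\arg\max_aQ_t(h_t,a)$ always. The policies greedy for some $Q\in\mathcal Q$ form the class $\Pi_{\mathcal Q}$. We use Murphy's distance
$$\ell(Q,Q')=\sum_{t=0}^TL^{t+1}E|Q_t(H_t,A_t)-Q'_t(H_t,A_t)|.$$

## 3. Batch Q-Learning and the Go-Between

Batch Q-learning sets $\hat Q_{T+1}=0$ and, for $t=T,\dots,0$, fits $\hat Q_t\in\mathcal Q_t$ to $R_t+\max_a\hat Q_{t+1}(H_{t+1},a)$ by least squares. It returns a greedy policy $\hat\pi$.

Murphy's Theorem 1 bounds $V(\tilde\pi)-V(\hat\pi)$ by an estimation term plus a weighted $L_2$ distance between $Q_{\tilde\pi}$ and any $\tilde Q\in\mathcal Q$ *for which $\tilde\pi$ is greedy*. Her Theorem 2 has the approximation term $2\ell(\bar Q,\tilde Q)+2\ell(\tilde Q,Q_{\tilde\pi})$, where $\bar Q$ is the large sample limit of $\hat Q$. A policy need not be greedy for its own Q-functions, so these terms can be positive even when $Q_{\tilde\pi}\in\mathcal Q$.

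By *removing the go-between* we mean achieving
$$V(\tilde\pi)-V(\hat\pi)\le\varepsilon+\big(\text{a term that vanishes when }Q_{\tilde\pi}\in\mathcal Q\big).\tag{1}$$
Our lower bounds do not depend on the form of the last term, because they concern problems of the following kind.

**Definition.** A problem is *favorable* if there is a policy $\tilde\pi$ such that

- (a) $V_{\tilde\pi}(o)=V^*(o)$ for every initial observation $o$;
- (b) $\tilde\pi\in\Pi_{\mathcal Q}$;
- (c) $Q_{\tilde\pi,t}\in\mathcal Q_t$ for every $t$;
- (d) the eigenvalues of $Eq_tq_t^\top$ are at least $10^{-4}$ for every $t$.

On a favorable problem, (1) says that the average generalization error is at most $\varepsilon$.

We measure computation in the statistical query model of Kearns (1998). A *$(J,\tau)$-learner* knows the features, the reward functions and the exploration policy. It makes at most $J$ adaptive queries. A query is a function $\phi$ from trajectories to $[-1,1]$, and a valid answer is any number within $\tau$ of $E\phi$. The learner may randomize and may return any policy, inside or outside $\Pi_{\mathcal Q}$. Its *cost* is $J/\tau^2$, since an average of about $\tau^{-2}$ trajectories answers one query. Least squares, importance weighting and gradient methods all have natural versions in this model.

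## 4. Generalization Error Without the Go-Between

**Lemma 1.** *If $\pi$ is greedy for $Q$, then $V(\tilde\pi)-V(\pi)\le\ell(Q,Q_{\tilde\pi})$ for every policy $\tilde\pi$.*

**Remarks:**

1. Taking $Q=\hat Q$ shows that for a one-sided comparison, the two approximation terms in Murphy's Theorem 2 can be replaced by $\ell(\bar Q,Q_{\tilde\pi})$. The two-sided statement is false: take $T=0$, $Q=Q^*$ and a suboptimal $\tilde\pi$.
2. This does not give (1), because $\bar Q$ need not be the member of $\mathcal Q$ nearest to $Q_{\tilde\pi}$.

**Proof.** The performance difference identity (Kakade, 2003; Murphy, 2005, Lemma 1) states that
$$V(\tilde\pi)-V(\pi)=\sum_tE_\pi\big[Q_{\tilde\pi,t}(H_t,\tilde\pi_t(H_t))-Q_{\tilde\pi,t}(H_t,\pi_t(H_t))\big].$$
Since $\pi$ is greedy for $Q$, the $t$th integrand is at most $\sum_a|Q_t-Q_{\tilde\pi,t}|(H_t,a)$. The law of $H_t$ under $\pi$ has density at most $L^t$ with respect to its law under exploration. Replacing the sum over $a$ by an expectation over $A_t$ costs one more factor of $L$. ∎

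**Lemma 2.** *Suppose that the exploration policy is known and*
$$n\ge8K^2L^{2K}\varepsilon^{-2}\big(pK\log(1+8BL^K/\varepsilon)+\log(2/\delta)\big).$$
*From $n$ trajectories one can choose $\hat\pi$ so that, with probability at least $1-\delta$, every policy $\tilde\pi$ satisfies*
$$V(\tilde\pi)-V(\hat\pi)\le\varepsilon+\inf_{Q\in\mathcal Q}\ell(Q,Q_{\tilde\pi}).$$

**Proof.** Cover each coefficient ball to $\ell_1$ accuracy $\varepsilon/(4L^K)$. This gives at most $(1+8BL^K/\varepsilon)^{pK}$ members of $\mathcal Q$, and each $Q\in\mathcal Q$ is within $\ell$-distance $\varepsilon/2$ of one of them. Estimate the value of a greedy policy for each by importance weighting, as in Peshkin and Shelton (2002). The weighted returns lie in $[0,KL^K]$. By Hoeffding's inequality, all estimates are accurate to $\varepsilon/4$ with probability at least $1-\delta$. Choose the largest and apply Lemma 1. ∎

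## 5. Lower Bounds on the Average Generalization Error

**Theorem 1.** *Let $K\ge2$ and $L\ge2$ be integers, and suppose that $\rho=\sqrt{K/\varepsilon}$ satisfies $17\le\rho<17L$. For all sufficiently large $p$ and every $(J,\tau)$-learner with*
$$J/\tau^2\le p^{\,K\rho\log L/(7000\log\rho)},$$
*there are a favorable problem, with $B=2K$ and uniform exploration over at most $L$ actions, and valid answers to the queries, for which the average generalization error exceeds $\varepsilon$ with probability at least $1/2$.*

**Remarks:**

1. If (c) is replaced by $Q^*_t\in\mathcal Q_t$, least squares succeeds at a cost polynomial in $p$, with an exponent that does not depend on $\varepsilon$ or $L$.
2. The proof is non-asymptotic. For two decisions, $m+1$ actions and $p=d^2$, with $d\ge\max(m,4)$, it shows that error below $1/(128m^2)$ requires $J/\tau^2>\frac12\binom dm-16(m+1)$. Taking $d=2m$ gives cost $2^{\Omega(\sqrt p)}$ at an accuracy of order $1/p$.

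**Theorem 2.** *Let $K=2$ and $\varepsilon\le1/544$. For all sufficiently large $p$ and every $(J,\tau)$-learner with $J/\tau^2\le p^{\,\varepsilon^{-2/5}/25}$, the conclusion of Theorem 1 holds with two actions.*

Both proofs use one family of problems. A late decision allows a reward to be declined. After a wrong early action the reference policy declines just often enough to make its Q-function linear.

Fix $1\le s\le T$ and $0<\gamma\le1/4$, and put $\lambda=K-s$. Exploration is uniform. The observations $O_0,\dots,O_{s-1}$ are independent and uniform on a finite set, whatever the actions. Write $W=(H_{s-1},A_{s-1})$. The problem is specified by a function $\psi(W)\in[-1,1]$. Given $W$, the observation $O_s=U$ has

- density $1$ on $[0,\frac12]$;
- density $(2+\psi(W))/3$ on $(\frac12,\frac12+\gamma]$;
- its remaining mass at the point $1$.

Later observations are constant. At time $s$, a fixed set of $\lceil|\mathcal A|/2\rceil$ actions means *accept* and the others mean *decline*. Let $\Gamma=1\{U<1,\ A_s\text{ accepts}\}$. The rewards are $R_t=0$ for $t<s$ and $R_t=\Gamma$ for $t\ge s$. Accepting is always optimal, so
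$$Q^*_{s-1}=\lambda\Big(\frac12+\frac{\gamma(2+\psi)}3\Big),\qquad V(\pi)\le\lambda\Big(\frac12+\frac{\gamma(2+E_\pi\psi)}3\Big)\quad\text{for all }\pi.\tag{2}$$
The features before time $s$ will be given later. The others are
$$q_s=1\{A_s\text{ accepts}\}\,(q_{s-1},\,1\{U<1\},\,U),\qquad q_t=\Gamma\quad(t>s).$$

**Lemma 3.** *Let $B=2K$ and suppose that $Eq_{s-1}q_{s-1}^\top\succeq I/12$. Let $c=\theta^\top q_{s-1}$, with $\|\theta\|_1\le2$ and $0\le c\le\frac12+\gamma$. Let $\tilde\pi$ accept exactly when $U<c(W)$. Then (b), (c) and (d) hold at all times $t\ge s$. Moreover:*

1. *$Q_{\tilde\pi,s-1}=\lambda c$ wherever $c\le\frac12$ or $\psi=1$;*
2. *$Q_{\tilde\pi,s-1}=Q^*_{s-1}$ wherever $c=\frac12+\gamma$.*

**Proof.** Statements 1 and 2 follow from $Q_{\tilde\pi,s-1}=\lambda P(U<c\mid W)$. For $t\ge s$, every policy has Q-function $(K-t)\Gamma\in\mathcal Q_t$. The rule $\tilde\pi_s$ is greedy for $1\{A_s\text{ accepts}\}(c-U)\in\mathcal Q_s$, and after time $s$ all actions are equivalent.

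For (d), first note that $E\Gamma^2\ge1/4$. Next, $P(U=1\mid W)\ge1/4$, so for real $x,y,z$,
$$E\big[(x+y1\{U<1\}+zU)^2\mid W\big]\ge\frac{(x+y+z/4)^2}2+\frac{z^2}{96}+\frac{(x+z)^2}4.$$
By the Cauchy–Schwarz inequality, $x^2$, $y^2$ and $z^2$ are at most $100$, $60$ and $96$ times the right side, respectively. The right side is therefore at least $(x^2+y^2+z^2)/256$. Now let $x$ be a linear combination of the components of $q_{s-1}$. Exploration accepts independently with probability at least $1/2$, so $Eq_sq_s^\top\succeq I/(2\cdot256\cdot12)$. ∎

The next lemma is the usual orthogonality argument for statistical queries (Blum et al., 1994; Szörényi, 2009), adapted to these problems.

**Lemma 4.** *Consider $N$ problems with $\psi_S=\psi_0+\xi_S$, where $\psi_0,\xi_S,\psi_S$ take values in $[-1,1]$ and $E\xi_S\xi_{S'}=0$ for $S\ne S'$. Let $\beta>0$ and suppose that*
$$J\tau^{-2}+|\mathcal A|^s\beta^{-2}\le N/2.$$
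*For every $(J,\tau)$-learner there are an $S$ and valid answers in problem $S$ for which $E_{\hat\pi}\xi_S\le\beta$ with probability at least $1/2$.*

**Proof.** Let $E_S$ and $E_0$ refer to the problems given by $\psi_S$ and $\psi_0$. The law of $W$ is the same in all of them. Given $W$, passing from $\psi_0$ to $\psi_S$ moves signed mass $\gamma\xi_S/3$ from $U=1$ to the uniform distribution on $(\frac12,\frac12+\gamma]$. Hence every query $\phi$ satisfies
$$E_S\phi-E_0\phi=E[\xi_S(W)\phi'(W)],$$
where $\phi'$ does not depend on $S$ and $|\phi'|\le2\gamma/3\le1$. By Bessel's inequality, this difference exceeds $\tau$ in absolute value for at most $\tau^{-2}$ indices $S$.

For a policy $\pi$, let $w=|\mathcal A|^s1\{A_t=\pi_t(H_t)\text{ for all }t<s\}$. Then $E_\pi\xi_S=E[w\xi_S]$ and $Ew^2=|\mathcal A|^s$. So $E_\pi\xi_S>\beta$ for at most $|\mathcal A|^s\beta^{-2}$ indices.

In problem $S$, answer $E_0\phi$ whenever this is valid, and $E_S\phi$ otherwise. Fix the learner's random choices and consider its run on the answers $E_0\phi$. For at least half of the indices $S$, this is also its run in problem $S$ and its output satisfies $E_{\hat\pi}\xi_S\le\beta$. Averaging over the random choices gives the result. ∎

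**Proof of Theorem 1.** Set
$$m=\Big\lfloor\frac\rho{17}\Big\rfloor,\quad r=\Big\lfloor\frac{\log L}{\log(m+1)}\Big\rfloor,\quad s=\Big\lfloor\frac K2\Big\rfloor,\quad b=rs,\quad k=\Big\lfloor\frac b{16}\Big\rfloor,\quad\gamma=\frac1{32m^2}.$$
The hypothesis gives $1\le m\le L-1$, so $r\ge1$. Let $d=\lfloor\sqrt{p/b}\rfloor$, and take $p$ large enough that $d\ge\max(m,4)$.

*The problems.* At time $t<s$, the observation consists of vectors $X_j\in\{-1,1\}^d$ for $rt<j\le r(t+1)$. The action consists of a guess $\alpha_j\in\{-1,-1+2/m,\dots,1\}$ for each of these $j$. Thus $|\mathcal A|=(m+1)^r\le L$.

The unknown is a list $S=(S_1,\dots,S_b)$ of $m$-element subsets of $\{1,\dots,d\}$. Put
$$Z_j=\frac1m\sum_{i\in S_j}X_{ji},\qquad\Delta_j=\frac m2(Z_j-\alpha_j).$$
Each $\Delta_j$ is an integer with $|\Delta_j|\le m$, and
$$y_j:=(-1)^{\Delta_j}=(-1)^{m(1-\alpha_j)/2}\prod_{i\in S_j}X_{ji}.\tag{3}$$
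Lemma A1 gives a function $G:\{-1,1\}^b\to\{-1,1\}$ that equals $1$ when at most $k$ of its arguments are negative, and whose monomials all have degree greater than $k$. Set $\psi_S=G(y_1,\dots,y_b)$.

*The problems are favorable.* Let $\tilde\pi$ guess $\alpha_j=Z_j$ and accept when $U<c$, where
$$c=\frac12+\gamma-\frac1{8b}\sum_{j\le b}(Z_j-\alpha_j)^2=\frac12+\gamma-\frac1{2bm^2}\sum_{j\le b}\Delta_j^2.$$
Then $\gamma\le c\le\frac12+\gamma$. If $c>\frac12$, then $\sum_j\Delta_j^2<b/16$. In that case at most $k$ guesses are wrong, and $\psi_S=1$. Hence $P(U<c\mid W)=c$ everywhere, and for $t<s$,
$$Q_{\tilde\pi,t}=\lambda\Big(\frac12+\gamma-\frac1{8b}\sum_{j\le r(t+1)}(Z_j-\alpha_j)^2\Big).\tag{4}$$
The rule $\tilde\pi_t$ is greedy for (4). Also $V_{\tilde\pi}(o)=\lambda(\frac12+\gamma)$, which by (2) is the largest value possible. This gives (a).

The features at time $t<s$ are the constant $1$ and, for $j\le r(t+1)$,
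$$X_{ji}X_{ji'}\ (i<i'),\qquad\alpha_jX_{ji},\qquad\alpha_j^2-E\alpha_j^2.$$
The last feature is omitted when $m=1$, since it then vanishes. These features are orthogonal under exploration. Their second moments exceed $1/12$, because $E\alpha_j^2=(m+2)/(3m)$ and, for $m\ge2$,
$$\operatorname{Var}(\alpha_j^2)=\frac{4(m-1)(m+2)(m+3)}{45m^3}\ge\frac4{45}.$$
In the expansion
$$(Z_j-\alpha_j)^2=\Big(\frac1m+E\alpha_j^2\Big)+\frac2{m^2}\sum_{\substack{i,i'\in S_j\\ i<i'}}X_{ji}X_{ji'}-\frac2m\sum_{i\in S_j}\alpha_jX_{ji}+(\alpha_j^2-E\alpha_j^2),$$
the coefficients have $\ell_1$ norm at most $6$. So $c$ has coefficient norm at most $2$, and (4) has coefficient norm at most $2\lambda\le B$. Together with Lemma 3, this gives (b), (c) and (d) at every time. The number of features is at most $3+b(\binom d2+d+1)\le bd^2\le p$.

*Many of the problems are orthogonal.* Fix the actions. By (3), $\psi_S$ is a combination of the monomials $\prod_{j\in I}\prod_{i\in S_j}X_{ji}$ with $|I|>k$. If the lists $S$ and $S'$ agree in at most $k$ positions, the two functions have no monomial in common, and $E\psi_S\psi_{S'}=0$.

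A given list agrees in more than $k$ positions with at most $2^b\binom dm^{b-k-1}$ lists. Choosing lists one at a time therefore gives an orthogonal family of size
$$N\ge2^{-b}\binom dm^{k+1}\ge2^{-b}(d/m)^{mb/16}.$$
When $b=1$, all $\binom dm$ lists can be used.

*Conclusion.* We have $m\ge\rho/34$, $s\ge K/3$ and $r\ge\log L/(2\log\rho)$. Hence
$$N\ge C\,p^{mb/32}\ge C\,p^{K\rho\log L/(6528\log\rho)},$$
where $C>0$ does not depend on $p$. For large $p$, Lemma 4 applies with $\psi_0=0$ and $\beta=1/4$. On the event $E_{\hat\pi}\psi_S\le1/4$, (2) shows that the error is at least
$$\frac{\lambda\gamma}4\ge\frac K{256m^2}\ge\frac{289}{256}\,\varepsilon.\qquad∎$$

The construction also has a consequence outside the query model. In *learning parity with noise*, one must find an unknown set $S\subseteq\{1,\dots,d\}$ from independent pairs $(x,y)$. Here $x$ is uniform on $\{-1,1\}^d$, and $y$ is $\prod_{i\in S}x_i$ with its sign flipped independently with probability $1/4$. No polynomial time algorithm is known (see Blum, Kalai and Wasserman, 2003).

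**Corollary 1.** *Suppose that an algorithm, given training trajectories, attains error at most $\varepsilon$ with probability at least $2/3$ on every favorable problem with $K=2$, $B=4$ and uniform exploration, in time polynomial in $p$, $L$ and $1/\varepsilon$. Then parity with noise can be learned in time polynomial in $d$.*

**Proof.** The empty set can be tested directly, and we may try each value of $m=|S|\ge1$. Use the construction above with $r=s=b=1$, so that $G(y_1)=y_1$.

Given $(x,y)$, set $O_0=x$ and draw the guess $\alpha$ uniformly. Draw $U$ with $\psi$ replaced by $2(-1)^{m(1-\alpha)/2}y$; this still defines a probability distribution. Then draw $A_1$ uniformly. The law of $U$ is affine in $\psi$ and $E[2y\mid x]=\prod_{i\in S}x_i$, so the trajectory has exactly the law of problem $S$.

Run the algorithm with $\varepsilon=\gamma/4$. If it succeeds, (2) and (3) show that $x\mapsto(-1)^{m(1-\hat\pi_0(x))/2}$ has correlation at least $1/4$ with the unknown parity. Given the ability to evaluate a Boolean function, the algorithm of Goldreich and Levin (1989) produces, in polynomial time and with high probability, a list containing every parity with this correlation. Fresh pairs identify $S$ in the list. ∎

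**Proof of Theorem 2.** Let $m$ be the largest multiple of $4$ not exceeding $(17\varepsilon)^{-2/5}$. Then $m\ge4$ and $m/4>\varepsilon^{-2/5}/25$. Take $s=\lambda=1$, $\gamma=m^{-2}$, $\mathcal A=\{0,1\}$ and $O_0=X\in\{-1,1\}^d$, with $d=\lfloor\sqrt p\rfloor$.

For an $m$-element set $S$, let $Z=m^{-1}\sum_{i\in S}X_i$. The number $k=m/2+1$ is odd, so
$$F(z)=\frac{\sin(k\arcsin z)}{kz}$$
is a polynomial of degree $m/2$. It satisfies $F(0)=1$ and $|F|\le1$ on $[-1,1]$. Put $\varphi_S=F(Z)\prod_{i\in S}X_i$. There are three cases.

- If $Z=0$, the product is $1$, so $\varphi_S=1$.
- If $|Z|=2/m$, the product is $-1$ and $k\arcsin(2/m)\le\pi$, so $\varphi_S\le0$.
- If $|Z|\ge4/m$, then $|\varphi_S|\le m/(4k)<1/2$.

Set $\psi_0=(1-A_0)/2$ and $\xi_S=A_0\varphi_S$. By (2), action $1$ is optimal exactly when $Z=0$. Let $\tilde\pi_0$ be this rule, and use the threshold $c=\frac12+\gamma-\frac12A_0Z^2$. If $A_0=1$ and $Z\ne0$, then $0<c<\frac12$. Otherwise $c=\frac12+\gamma$.

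The features $1-A_0$, $A_0$ and $A_0X_iX_{i'}$ for $i<i'$ have second moment matrix $I/2$, and they represent $c$ with coefficient norm at most $2$. Lemma 3 gives
$$Q_{\tilde\pi,0}=A_0\Big(\frac12+\gamma-\frac{Z^2}2\Big)+(1-A_0)\Big(\frac12+\frac{5\gamma}6\Big)\in\mathcal Q_0.$$
The rule $\tilde\pi_0$ is greedy for this function, which equals $Q_0^*$ at the action chosen. So the problem is favorable.

Every monomial of $\varphi_S$ involves at least $m/2$ variables, all in $S$. Sets that meet in fewer than $m/2$ elements therefore give orthogonal functions $\xi_S$. Choosing such sets one at a time gives
$$N\ge\frac{\binom dm}{\binom m{m/2}\binom{d-m/2}{m/2}}=\frac{\binom d{m/2}}{\binom m{m/2}^2}\ge\Big(\frac d{8m}\Big)^{m/2}.$$
This is at least a constant multiple of $p^{m/4}$.

Let $\mu=P(Z=0)\ge(2m)^{-1/2}$. For large $p$, Lemma 4 applies with $\beta=\mu/4$. We have $E_{\tilde\pi}\psi_S=\frac12+\frac\mu2$, whereas $E_{\hat\pi}\psi_S\le\frac12+\frac\mu4$ with probability at least $1/2$. By (2), the error is then at least $\gamma\mu/12>1/(17m^{5/2})\ge\varepsilon$. ∎

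Lemma 2 used the exploration probabilities, which are often unavailable for historical data. The next theorem shows that they are needed. Its proof uses the mixing device of Robins and Ritov (1997).

**Theorem 3.** *Let $L>2$. For every $n$ and every algorithm that receives $n$ trajectories but not the exploration policy, there is a favorable problem with three decisions, two actions, $p=3$ and $B=2$ on which the average generalization error is at least $\frac14-\frac1{2L}$ with probability at least $1/3$.*

**Proof of Theorem 3.** The observation $O_0$ is constant, and $O_1=(I,X)$ is uniform on $\{1,\dots,2n^2\}\times\{0,1\}$. The observation $O_2$ is binary. Under exploration, $A_0$ and $A_2$ are fair coins. With $v=\frac34-\frac1{2L}$, the only reward is
$$R_2=(1-A_0)v+A_0A_2O_2.$$
The features are
$$q_0=(1-A_0,\ A_0),\quad q_1=(1-A_0,\ A_0A_1,\ A_0(1-A_1)),\quad q_2=(1-A_0,\ A_0A_2O_2).$$

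In the first problem, $A_1$ is a fair coin and $O_2=A_1$ with probability $1-1/L$. Here $Q^*\in\mathcal Q$. The optimal first action is $1$, with value $1-1/L$.

The other problems are indexed by $\omega\in\{0,1\}^{2n^2}$. In them $O_2=X\oplus\omega_I$ whatever the actions, and exploration chooses $A_1=X\oplus\omega_I$ with probability $1-1/L$. The first action $1$ is now worth at most $1/2$. So the policy that always takes action $0$ satisfies (a), with value $v$. Its Q-functions are $v(1-A_0)$, $v(1-A_0)$ and $R_2$, and it is greedy for $(-A_0,-A_0A_1,-A_0A_2O_2)\in\mathcal Q$.

In every problem the second moment matrices are diagonal with entries at least $1/8$. Thus all the problems are favorable, and in each the wrong first action loses at least $\frac14-\frac1{2L}$.

Draw $\omega$ uniformly. With probability at least $3/4$, the $n$ values of $I$ are distinct. Given this event, the training set has the same law as in the first problem. The probabilities of a wrong first action in the first problem and in the random problem therefore sum to at least $3/4$. One of them is at least $3/8$. ∎

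## 6. An Upper Bound on the Average Generalization Error

We now modify batch Q-learning so that it achieves (1). For $0<\varepsilon\le K$ and $\rho=\sqrt{K/\varepsilon}$, set
$$D=\big\lceil\sqrt2\,\rho\log_2(16L^K)\big\rceil,\qquad\tau=(2B+6)^{-D},\qquad\sigma=\frac{\varepsilon}{12KL^K}.$$
Since $1/\tau\ge4^D2^D\ge2\rho^2\cdot16L^K$, we have $\tau\le\sigma$.

The algorithm maintains functions $\hat Q_t$ with values in $[0,K-t]$. They start at zero and need not stay in $\mathcal Q_t$. Let $\hat\pi$ be the current greedy policy, with ties broken in a fixed order, and put $\hat Q_{T+1}=0$. For a function $\phi(H_t,A_t)$, define
$$Y_t=R_t+\max_a\hat Q_{t+1}(H_{t+1},a),\qquad Err_t(\phi)=K^{-1}E[(Y_t-\hat Q_t)\phi].$$

To *test* a function $|\phi|\le1$ at time $t$ and level $\kappa$, query $Err_t(\phi)$ with tolerance $\tau$. The test fails if the answer exceeds $2\kappa$ in absolute value. To *correct* a failure, add $\pm\kappa K\phi$ to $\hat Q_t$, using the sign of the answer, and truncate to $[0,K-t]$.

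Two kinds of function are tested. The *monomials* are the products of fewer than $D$ factors, with repetition allowed, from $q_{t1},\dots,q_{tp},\hat Q_t/K$. The *weight* is
$$w_t=\prod_{j=0}^t\frac{1\{A_j=\hat\pi_j(H_j)\}}{L\,p_j(A_j\mid H_j)}\in[0,1].$$
Both are formed from the current $\hat Q$. Starting with $t_0=T$, the algorithm alternates two steps.

1. For $t=t_0,t_0-1,\dots,0$, test the monomials at time $t$ and level $\tau$. After a failure, correct it and begin the tests at time $t$ again. Move on when all pass.
2. Test each weight $w_t$ at level $\sigma$. If all pass, return $\hat\pi$. Otherwise correct one failure, set $t_0$ to its time, and go to step 1.

**Theorem 4.** *Suppose that the exploration policy is known. For any valid answers, the algorithm stops after at most*
$$J=3K(1+\sigma^{-2})^K\,\tau^{-2}\,(p+2)^D$$
*queries. For every policy $\tilde\pi$, its output satisfies*
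$$V(\tilde\pi)-V(\hat\pi)\le\varepsilon+2K\max_t\min_{Q_t\in\mathcal Q_t}\|Q_t-Q_{\tilde\pi,t}\|_\infty.$$

**Remarks:**

1. For fixed $K$, $L$, $\varepsilon$ and $B$, the cost is $O(p^D)$ with $D=O(K\rho\log L)$. In the range of Theorem 1, the two exponents differ by a factor $O(\log\rho)$. For $L=2$ and $\varepsilon=K/289$, both are of order $K$.
2. None of (a), (b) and (d) is assumed. The approximation term is in the supremum norm, which is more demanding than the distance in Lemma 2.
3. With probability at least $1-\delta$, all queries can be answered from fresh batches of $O(\tau^{-2}\log(J/\delta))$ trajectories. The functions $\hat Q_t$ can be evaluated along a history by replaying the corrections at each of its times and actions. The running time is then polynomial in $J$ and $\log(1/\delta)$.

**Proof of Theorem 4.** *Number of queries.* A test that passes at level $\kappa\ge\tau$ shows that $|Err_t(\phi)|\le3\kappa$. A test that fails shows that $|Err_t(\phi)|\ge\kappa$, with the sign of the answer. The correction then lowers $E(Y_t-\hat Q_t)^2$ by at least $2\kappa^2K^2-\kappa^2K^2=\kappa^2K^2$. Truncation can only lower it further, because $Y_t\in[0,K-t]$. So while $\hat Q_{t+1}$ stays fixed, at most $\kappa^{-2}$ corrections of level $\kappa$ occur at time $t$.

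It follows that one execution of steps 1 and 2 makes at most $3K\tau^{-2}(p+2)^D$ queries. Let $n_t$ be the number of weight corrections at times $t$ or later. Those at times later than $t$ divide the run into $n_{t+1}+1$ periods. In each period, $\hat Q_{t+1}$ is fixed once the first execution of step 1 ends. Hence
$$n_t+1\le(n_{t+1}+1)(1+\sigma^{-2}).$$
Since $n_{T+1}=0$, there are at most $n_0+1\le(1+\sigma^{-2})^K$ executions.

A correction at time $t$ does not affect the monomial tests at later times, and step 1 repeats all the others. On termination, therefore, $|Err_t(\phi)|\le3\tau$ for every $t$ and every monomial $\phi$, and $|Err_t(w_t)|\le3\sigma$ for every $t$.

*The estimated value is nearly attained.* Telescoping along $\hat\pi$ and changing measure gives
$$V(\hat\pi)-E\max_a\hat Q_0(O_0,a)=\sum_tE_{\hat\pi}[Y_t-\hat Q_t]=K\sum_tL^{t+1}Err_t(w_t)\ge-6\sigma KL^K=-\frac\varepsilon2.\tag{5}$$

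*The estimated value is large enough.* Fix $\tilde\pi$, and let $Q\in\mathcal Q$ satisfy $\|Q_t-Q_{\tilde\pi,t}\|_\infty\le\zeta$ for all $t$. We may assume $\zeta\le1/2$, since otherwise the bound is trivial. Put $f_t=Q_t-(2(T-t)+1)\zeta$ and $f_{T+1}=0$. Then
$$Q_{\tilde\pi,t}-2(T-t+1)\zeta\le f_t\le Q_{\tilde\pi,t}-2(T-t)\zeta.$$
Consequently $|f_t|\le K$, and
$$f_t\le E\big[R_t+\max_af_{t+1}(H_{t+1},a)\mid H_t,A_t\big],\qquad E\max_af_0(O_0,a)\ge V(\tilde\pi)-2K\zeta.\tag{6}$$
Let $u_t=(f_t-\hat Q_t)/K\in[-2,1]$ and $v_t=\max_au_t(H_t,a)$, so that $v_{T+1}=0$. Since $\max_a\hat Q_{t+1}\ge\max_af_{t+1}-Kv_{t+1}$, (6) implies
$$E[u_t-v_{t+1}\mid H_t,A_t]\le K^{-1}E[Y_t-\hat Q_t\mid H_t,A_t].\tag{7}$$

Let $C_D$ be the Chebyshev polynomial of degree $D$, and define
$$g(u)=\frac{C_D(1+u)-1}{u},\qquad\Phi(u)=\int_0^{\max(u,0)}g(z)\,dz.$$
By Lemma A2, $g$ is a polynomial of degree $D-1$ with nonnegative coefficients, and $g\ge0$ on $[-2,\infty)$.

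The function $u_t$ is affine in $(q_t,\hat Q_t/K)$, with coefficients of $\ell_1$ norm at most $B+2$. So $g(u_t)$ is a combination of the tested monomials, with coefficient norm at most
$$g(B+2)\le C_D(B+3)/3\le(2B+6)^D/3=1/(3\tau).$$
Multiplying (7) by $g(u_t)\ge0$ and taking expectations gives
$$E[g(u_t)(u_t-v_{t+1})]\le Err_t(g(u_t))\le1.$$
Part 2 of Lemma A2 now gives $E\Phi(u_t)\le E\Phi(v_{t+1})+3$. Since $\Phi\ge0$ and every action has probability at least $1/L$,
$$E\Phi(v_t)\le L\,E\Phi(u_t)\le L\big(E\Phi(v_{t+1})+3\big).$$
Iterating and applying Jensen's inequality gives $\Phi(Ev_0)\le6L^K$.

On the other hand, part 3 of Lemma A2 and the choice of $D$ give $\Phi(\varepsilon/(2K))\ge8L^K-1>6L^K$. Hence $Ev_0\le\varepsilon/(2K)$. By (6),
$$E\max_a\hat Q_0(O_0,a)\ge V(\tilde\pi)-2K\zeta-\varepsilon/2.$$
Adding (5) completes the proof. ∎

## 7. Discussion

The go-between marks a real boundary. For a fixed horizon, a correct linear model for the optimal Q-functions can be fitted efficiently and without knowledge of how treatments were assigned. A correct linear model for the Q-functions of an optimal policy allows neither, in the senses made precise above. What separates the two assumptions is the quality of care after a poor decision. Such histories do not affect the value of a good policy, but they occur in the training set and enter the regressions. Scientific knowledge about recovery from poor treatment is therefore relevant to the choice of approximation space.

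Three questions remain. The exponents in Theorems 1 and 4 differ by a factor of order $\log(K/\varepsilon)$. With exactly two actions and two decisions, we have located the exponent only between the orders $\varepsilon^{-2/5}$ and $\varepsilon^{-1/2}$. Finally, we do not know whether the cost in Theorem 4 can be achieved with the averaged approximation term of Lemma 2.

## Appendix A

The first lemma rests on the Gilbert–Varshamov argument for linear codes.

**Lemma A1.** *Let $b\ge1$ and $k=\lfloor b/16\rfloor$. There is a function $G:\{-1,1\}^b\to\{-1,1\}$ that equals $1$ at every point with at most $k$ negative coordinates and is a linear combination of monomials $y^I=\prod_{j\in I}y_j$ with $|I|>k$.*

**Proof.** Let $v=\sum_{i\le k}\binom bi$. If $b<16$ then $v=1$. Otherwise $v\le(eb/k)^k\le(16e)^{b/16}\le2^{3b/8}$. In both cases $2v^2\le2^b$.

Identify subsets of $\{1,\dots,b\}$ with vectors in $\mathbb F_2^b$. Let $\mathcal C$ be a maximal subspace whose nonzero members all have more than $k$ elements. Every vector is within Hamming distance $k$ of $\mathcal C$, since otherwise it could be adjoined. Thus $|\mathcal C|\ge2^b/v\ge2v$.

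Let $I_1,\dots,I_l$ be a basis of $\mathcal C$, and put $\Lambda(y)=(y^{I_1},\dots,y^{I_l})$. The points with at most $k$ negative coordinates have at most $v\le2^{l-1}$ images under $\Lambda$. Choose $G_0:\{-1,1\}^l\to\{-1,1\}$ with mean zero and equal to $1$ on these images, and set $G=G_0\circ\Lambda$. The multilinear expansion of $G_0$ has no constant term. So $G$ is a combination of monomials $y^I$ with $I$ a nonzero member of $\mathcal C$. ∎

**Lemma A2.** *The functions $g$ and $\Phi$ of Section 6 have the following properties.*

1. *$g$ is a polynomial of degree $D-1$ with nonnegative coefficients, and $g\ge0$ on $[-2,\infty)$. The function $\Phi$ is nonnegative, nondecreasing and convex on $\mathbb R$.*
2. *$\Phi(u)\le\Phi(v)+g(u)(u-v)+2$ for all $u\ge-2$ and all real $v$.*
3. *$\Phi(x)\ge\frac12\,2^{D\sqrt x}-1$ for $0<x\le1$.*

**Proof.** The polynomial $C_D(1+u)$ has a positive leading coefficient, constant term $1$ and only negative real roots. Its coefficients, and hence those of $g$, are positive. So $g$ is positive and nondecreasing on $[0,\infty)$, which gives the properties of $\Phi$. On $[-1,1]$ we have $|C_D|\le1$ and $|C_D'|\le D^2=C_D'(1)$. For $-2\le u<0$ it follows that
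$$0\le g(u)\le g(0),\qquad u\,g(u)\ge-2.$$
This proves 1.

For $u\ge0$, the number $g(u)$ is a subgradient of $\Phi$ at $u$, and 2 follows. For $-2\le u<0$, we have $\Phi(u)=0$ and $g(u)v\le g(0)\max(v,0)\le\Phi(v)$. Together with $u\,g(u)\ge-2$, this gives 2.

For 3, use $C_D(y)\ge\frac12(y+\sqrt{y^2-1})^D$ for $y\ge1$, and $1+z\ge2^z$ for $0\le z\le1$. These give
$$\Phi(x)\ge\frac x2\,g\Big(\frac x2\Big)=C_D\Big(1+\frac x2\Big)-1\ge\frac12(1+\sqrt x)^D-1\ge\frac12\,2^{D\sqrt x}-1.\qquad∎$$
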